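\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Nbar}{\overline{\mathbb{N}}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\din}{{d_{\mathrm{in}}}}
\newcommand{\dto}{\overset{\mathtt{d}}{\to}}
\newcommand{\deq}{\overset{\mathtt{d}}{=}}
\DeclareMathOperator{\ID}{ID}
\DeclareMathOperator{\tr}{tr}

\title{The Gaussian Process Mixture Limit of Networks with Dependent Weights:\\ A Short Proof, Valid for Any Growth of the Widths}
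\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the theorem of Lee, Ayed, Jung, Lee, Yang and Caron that a deep neural network with random per-node variances converges to a mixture of Gaussian processes. We allow the width of a layer to take the value $\infty$ and write one formula for the Laplace transform of the covariance matrix that the layer produces. The formula is jointly continuous in the width and the incoming covariance, and the theorem follows by induction on the depth. No theory of infinitely divisible random matrices is needed, and no limits are nested. The argument yields both the multi-input and the single-input theorem under their original assumptions. It also shows that the multi-input limit holds when all the widths grow simultaneously, a question those authors left open.
\end{abstract}

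\section{Introduction}

It has been known since \citet{Neal1996} that a wide neural network with iid Gaussian weights behaves like a Gaussian process (GP). For deep networks, this was established both when the widths grow one after another \citep{Lee2018} and when they grow together \citep{Matthews2018,Hanin2023}. The limiting kernel is deterministic, so the outputs become independent. \citet{Lee2023} discovered that a richer limit appears when the weights leaving a node share a random variance,
\begin{equation}\label{eq:W}
W^{(l+1)}_{jk}=\sqrt{\lambda^{(l)}_{p_l,j}}\;V^{(l+1)}_{jk}.
\end{equation}
Here $p_l$ is the width of layer $l$, the $V^{(l+1)}_{jk}$ are iid Gaussian, and the variances $\lambda^{(l)}_{p_l,j}$ are iid within the layer. As soon as the total variance of each layer converges in distribution, the network converges to a mixture of Gaussian processes (MoGP), whose random kernel is driven by Poisson processes.

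Their result has two forms, which they prove separately. Their Theorem~8 treats one input and a positive homogeneous activation function, with $\min(p_1,\ldots,p_L)\to\infty$. Their Theorem~16 treats finitely many inputs and any continuous activation function of polynomial growth, but only for the iterated limit $\lim_{p_L\to\infty}\cdots\lim_{p_1\to\infty}$. Their Remark~17 asks for the simultaneous limit in the second setting. Both proofs rest on a limit theorem for triangular arrays in the cone of positive semi-definite matrices, which is developed for the purpose.

The aim of this article is to obtain both forms from one short argument. It has three ingredients.
\begin{itemize}
\item A layer of any width $p\in\{1,2,\ldots,\infty\}$ is a random map of covariance matrices. Its Laplace transform is given by a single formula, Equation~\eqref{eq:G}, which involves the per-node variances only through a function of one real variable.
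\item This formula is continuous in the pair (width, incoming covariance). Passing from one layer to the next is then an application of the definition of convergence in distribution.
\item A positive semi-definite matrix is determined by finitely many values of its quadratic form, and these are nonnegative. The textbook continuity theorem for Laplace transforms therefore suffices.
\end{itemize}
The conclusion is that the law of the network is a continuous function of its widths, infinite widths included. The simultaneous limit and all the iterated limits are special cases. To our knowledge, the simultaneous limit has not been proved before in this generality. The closest result is that of \citet{Apollonio2025}, who treat iterated limits in any order under additional assumptions.

\paragraph{Organisation of the article.}
Section~\ref{sec:background} states the two classical results that we use and proves two elementary lemmas. Section~\ref{sec:model} recalls the model. The multi-input theorem is stated and proved in Section~\ref{sec:multi}, and the single-input theorem is deduced in Section~\ref{sec:single}. Section~\ref{sec:examples} gives two examples. Section~\ref{sec:discussion} compares the argument with earlier work and records what it borrows.

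\paragraph{Notations.}
We equip $\Nbar=\{1,2,\ldots\}\cup\{\infty\}$ with the metric $|1/p-1/p'|$. The set of symmetric positive semi-definite $n$-by-$n$ matrices is $\K_n$, with inner product $\langle\theta,K\rangle=\tr(\theta K)$ and associated norm $\|\cdot\|$. The square root $K\mapsto K^{1/2}$ is continuous on $\K_n$, singular matrices included. We write $\one=(1,\ldots,1)^T$ and $u_+=\max(u,0)$. Scalar functions act on vectors coordinatewise. Convergence and equality in distribution are written $\dto$ and $\deq$. For a random $\Sigma\in\K_n$, the mixture $\E[\bigotimes_{k\le m}\cN(0,\Sigma)]$ is the law of $m$ vectors that are iid $\cN(0,\Sigma)$ given $\Sigma$.

\section{Background Material on Laplace Transforms}\label{sec:background}

A L\'evy measure is a measure $\rho$ on $(0,\infty)$ with $\int\min(1,x)\rho(dx)<\infty$, or equivalently $\int(1-e^{-x})\rho(dx)<\infty$. For $a\ge0$, the infinitely divisible law $\ID(a,\rho)$ on $[0,\infty)$ has Laplace transform $e^{-\psi_\infty(t)}$, where
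\begin{equation}\label{eq:psiinf}
\psi_\infty(t):=at+\int_0^\infty(1-e^{-tx})\,\rho(dx),\qquad t\ge0.
\end{equation}
We use the following two classical results.
\begin{itemize}
\item[(F1)] \emph{Continuity theorem} \citep[Theorem~5.3]{Kallenberg2002}. Random vectors in $[0,\infty)^d$ satisfy $X_r\dto X$ if and only if $\E[e^{-s^TX_r}]\to\E[e^{-s^TX}]$ for all $s\in[0,\infty)^d$.
\item[(F2)] \emph{Laplace functional of a marked Poisson process} \citep[Theorems~3.9 and~5.6]{Last2017}. Let $\{\widetilde\lambda_j\}$ be the points of a Poisson process whose mean measure is a L\'evy measure $\rho$. Let $U,U_1,U_2,\ldots$ be iid, nonnegative and independent of these points. Then
\[
\E\Big[e^{-\sum_j\widetilde\lambda_jU_j}\Big]=\exp\Big(-\E\int_0^\infty(1-e^{-xU})\,\rho(dx)\Big).
\]
\end{itemize}
Taking $U=t$ constant and $t\downarrow0$ in (F2) shows that $\sum_j\widetilde\lambda_j<\infty$ almost surely.

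\begin{lemma}[Polarisation]\label{lem:polar}
Let $\Sigma,\Sigma_1,\Sigma_2,\ldots$ be random elements of $\K_n$. If $\E[e^{-\langle\theta,\Sigma_r\rangle}]\to\E[e^{-\langle\theta,\Sigma\rangle}]$ for all $\theta\in\K_n$, then $\Sigma_r\dto\Sigma$.
\end{lemma}
\begin{proof}
For $i\le j$, let $u_{ij}$ be the sum of the $i$-th and $j$-th standard basis vectors, and put $T_{ij}(K)=u_{ij}^TKu_{ij}\ge0$. For $s_{ij}\ge0$, we have $\sum s_{ij}T_{ij}(K)=\langle\theta,K\rangle$ with $\theta=\sum s_{ij}u_{ij}u_{ij}^T\in\K_n$. So $T(\Sigma_r)\dto T(\Sigma)$ by (F1). Finally, $K$ is a linear function of $T(K)$, namely $K_{ij}=T_{ij}/2-(T_{ii}+T_{jj})/8$.
\end{proof}

\begin{lemma}[Monotone families]\label{lem:mono}
Let $f_p$, $p\in\Nbar$, be continuous monotone functions on $[0,\infty)$ with $f_p\to f_\infty$ pointwise. Then $(p,t)\mapsto f_p(t)$ is continuous on $\Nbar\times[0,\infty)$.
\end{lemma}
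\begin{proof}
Every finite $p$ is isolated, so let $p_r\to\infty$ and $t_r\to t$. For $\delta>0$ and large $r$, the value $f_{p_r}(t_r)$ lies between $f_{p_r}((t-\delta)_+)$ and $f_{p_r}(t+\delta)$. Let $r\to\infty$ and then $\delta\to0$.
\end{proof}

\section{Statistical Model}\label{sec:model}

\subsection{The Network and its Weights}

Fix inputs $\bx_1,\ldots,\bx_n\in\R^{\din}$, constants $\sigma_v>0$ and $\sigma_b\ge0$, and hidden widths $\bp=(p_1,\ldots,p_L)\in\N^L$. The pre-activations of node $k$ in layer $l$ at the $n$ inputs form a vector $\vec Z^{(l)}_k(\bp)\in\R^n$, given by
\begin{align*}
\vec Z^{(1)}_k(\bp)&=B^{(1)}_k\one+\frac1{\sqrt{\din}}\sum_{j=1}^{\din}V^{(1)}_{jk}\,(x_{1j},\ldots,x_{nj})^T,\\
\vec Z^{(l+1)}_k(\bp)&=B^{(l+1)}_k\one+\sum_{j=1}^{p_l}W^{(l+1)}_{jk}\,\phi\big(\vec Z^{(l)}_j(\bp)\big),\qquad l=1,\ldots,L,
\end{align*}
with weights as in Equation~\eqref{eq:W}. The variables $V^{(l)}_{jk}\sim\cN(0,\sigma_v^2)$, $B^{(l)}_k\sim\cN(0,\sigma_b^2)$ and $\lambda^{(l)}_{p,j}\sim\mu^{(l)}_p$ are all independent, and each $\mu^{(l)}_p$ is a probability distribution on $[0,\infty)$. We define $\vec Z^{(l)}_k(\bp)$ for every $k\ge1$, although only the first $p_l$ nodes feed the next layer.

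\subsection{Asymptotic Assumptions}

The assumptions are those of \citet[Theorem~16]{Lee2023}.
\begin{itemize}
\item[(A1)] For each $l=1,\ldots,L$, there are $a^{(l)}\ge0$ and a L\'evy measure $\rho^{(l)}$ such that $\sum_{j=1}^p\lambda^{(l)}_{p,j}\dto\ID(a^{(l)},\rho^{(l)})$ as $p\to\infty$.
\item[(A2)] The activation function $\phi$ is continuous, and $|\phi(z)|\le A+B|z|^C$ on $\R$ for some $A,B,C>0$.
\end{itemize}
In particular, the variances need not have any moments, and covariance matrices may be singular.

\section{Infinite-Width Limit for Multiple Inputs}\label{sec:multi}

\subsection{Statement of the Main Theorem}

The limit is described by the Markov sequence of random kernels that starts from $K^{(1)}(\bx,\bx')=\sigma_b^2+\sigma_v^2\bx^T\bx'/\din$ and continues with
\begin{equation}\label{eq:kernel}
\begin{aligned}
K^{(l+1)}(\bx,\bx')=\sigma_b^2&+\sigma_v^2a^{(l)}\,\E\Big[\phi\big(\zeta^{(l)}_1(\bx)\big)\phi\big(\zeta^{(l)}_1(\bx')\big)\,\Big|\,K^{(l)}\Big]\\
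&+\sigma_v^2\sum_j\widetilde\lambda^{(l)}_j\,\phi\big(\zeta^{(l)}_j(\bx)\big)\phi\big(\zeta^{(l)}_j(\bx')\big).
\end{aligned}
\end{equation}
Given the earlier layers, the $\zeta^{(l)}_j$ are iid centred Gaussian processes with covariance $K^{(l)}$. The $\widetilde\lambda^{(l)}_j$ are the points of an independent Poisson process with mean measure $\rho^{(l)}$. As usual, these processes are specified through their finite-dimensional distributions. We write $\Sigma^{(l)}=(K^{(l)}(\bx_i,\bx_j))_{i,j\le n}$. Step~1 below checks that this is a well-defined random element of $\K_n$.

\begin{theorem}[Multi-input case, any growth of the widths]\label{th:multi}
Assume (A1) and (A2). For all $l=1,\ldots,L+1$ and $m\ge1$,
\begin{equation}\label{eq:limit}
\big(\vec Z^{(l)}_k(\bp)\big)_{k\le m}\dto\E\Big[\bigotimes_{k\le m}\cN\big(0,\Sigma^{(l)}\big)\Big]
\end{equation}
as $\min(p_1,\ldots,p_L)\to\infty$. The same limit is obtained when the widths are sent to infinity one at a time in any order, and in particular for $\lim_{p_L\to\infty}\cdots\lim_{p_1\to\infty}$. All the inner limits exist.
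\end{theorem}

\subsection{Proof of Theorem~\ref{th:multi}}

\paragraph{Step 1: one recursion for finite and infinite widths.}
For $K\in\K_n$ and $z\in\R^n$, let $Y(K,z)=\phi(K^{1/2}z)\,\phi(K^{1/2}z)^T\in\K_n$. By (A2), $Y$ is continuous, and for each $R>0$ there is a constant $C_R$ with
\begin{equation}\label{eq:envelope}
\|Y(K,z)\|\le C_R\big(1+\|z\|^{2C}\big)\qquad\text{whenever }\|K\|\le R.
\end{equation}
Let $\eps$ and the $\eps^{(l)}_j$ be iid $\cN(0,I_n)$, independent of everything else. Define random maps by
\[
F^{(l)}_p(K)=\sigma_b^2\one\one^T+\sigma_v^2\times
\begin{cases}
\sum_{j=1}^p\lambda^{(l)}_{p,j}\,Y(K,\eps^{(l)}_j)&\text{if }p<\infty,\\[4pt]
a^{(l)}\E[Y(K,\eps)]+\sum_j\widetilde\lambda^{(l)}_j\,Y(K,\eps^{(l)}_j)&\text{if }p=\infty.
\end{cases}
\]
For each $K$, the last series converges absolutely almost surely. Indeed, given the Poisson points, the sum of the norms of its terms has mean $\E\|Y(K,\eps)\|\sum_j\widetilde\lambda^{(l)}_j<\infty$. For $\bp\in\Nbar^L$, set
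\[
\Sigma^{(1)}(\bp)=\Sigma^{(1)},\qquad
\Sigma^{(l+1)}(\bp)=F^{(l)}_{p_l}\big(\Sigma^{(l)}(\bp)\big),\qquad
Q^{(l)}(\bp)=\E\Big[\bigotimes_{k\le m}\cN\big(0,\Sigma^{(l)}(\bp)\big)\Big].
\]
Each map is independent of the matrix to which it is applied, so these matrices are almost surely well defined.

For finite $\bp$, the left-hand side of \eqref{eq:limit} has law $Q^{(l)}(\bp)$. To see this, let $\widehat\Sigma^{(1)}=\Sigma^{(1)}$ and
\[
\widehat\Sigma^{(l+1)}=\sigma_b^2\one\one^T+\sigma_v^2\sum_{j=1}^{p_l}\lambda^{(l)}_{p_l,j}\,\phi\big(\vec Z^{(l)}_j(\bp)\big)\phi\big(\vec Z^{(l)}_j(\bp)\big)^T.
\]
Condition on all the per-node variances and on $V^{(i)},B^{(i)}$ for $i<l$. The vectors $\vec Z^{(l)}_k(\bp)$, $k\ge1$, are then iid $\cN(0,\widehat\Sigma^{(l)})$, and so are the vectors $(\widehat\Sigma^{(l)})^{1/2}\eps^{(l)}_k$. Hence $\widehat\Sigma^{(l+1)}\deq F^{(l)}_{p_l}(\widehat\Sigma^{(l)})$, with the map again independent of its argument. By induction $\widehat\Sigma^{(l)}\deq\Sigma^{(l)}(\bp)$, which proves the claim.

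In \eqref{eq:kernel}, the vectors $(\zeta^{(l)}_j(\bx_i))_{i\le n}$ are conditionally iid $\cN(0,\Sigma^{(l)})$, so the same substitution gives $\Sigma^{(l)}\deq\Sigma^{(l)}(\infty,\ldots,\infty)$. The right-hand side of \eqref{eq:limit} is thus $Q^{(l)}(\infty,\ldots,\infty)$.

It now suffices to prove that
\begin{equation}\label{eq:goal}
\bp\mapsto Q^{(l)}(\bp)\ \text{ is weakly continuous on }\Nbar^L.
\end{equation}
The simultaneous limit is continuity at $(\infty,\ldots,\infty)$, and each stage of an iterated limit replaces one coordinate of $\bp$ by $\infty$.

\paragraph{Step 2: the Laplace transform of a layer.}
Fix a hidden layer and drop its index. Let $\psi_\infty$ be as in \eqref{eq:psiinf}, let $h_\infty(u)=e^{-u}$, and for finite $p$ let
\[
\psi_p(t)=p\,\E\big[1-e^{-t\lambda_{p,1}}\big],\qquad h_p(u)=(1-u/p)_+^p.
\]
Fix $\theta\in\K_n$ and put $q(K,z)=\sigma_v^2\langle\theta,Y(K,z)\rangle\ge0$. Then, for all $p\in\Nbar$ and $K\in\K_n$,
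\begin{equation}\label{eq:G}
G_\theta(p,K):=\E\big[e^{-\langle\theta,F_p(K)\rangle}\big]
=e^{-\sigma_b^2\one^T\theta\one}\;h_p\Big(\E\big[\psi_p\big(q(K,\eps)\big)\big]\Big).
\end{equation}
For finite $p$, this holds because the $p$ summands of $F_p(K)$ are iid and each contributes the factor $\E[e^{-\lambda_{p,1}q(K,\eps)}]=1-\E[\psi_p(q(K,\eps))]/p$. For $p=\infty$, it is (F2) with $U=q(K,\eps)$.

\paragraph{Step 3: $G_\theta$ is continuous on $\Nbar\times\K_n$.}
By (A1), $u_p:=-\log\E[e^{-t\sum_j\lambda_{p,j}}]$ converges to $\psi_\infty(t)$ for each $t\ge0$. Hence
\[
\psi_p(t)=p\big(1-e^{-u_p/p}\big)\to\psi_\infty(t).
\]
Also $h_p\to h_\infty$ pointwise. All these functions are continuous and monotone, so by Lemma~\ref{lem:mono} both $\psi_p(t)$ and $h_p(t)$ are jointly continuous in $(p,t)$.

Next, $1-e^{-tx}\le(1+t)(1-e^{-x})$ for $t,x\ge0$, by monotonicity if $t\le1$ and by concavity if $t\ge1$. Therefore
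\begin{equation}\label{eq:linear}
\psi_p(t)\le M(1+t)\quad\text{for all }p\in\Nbar,\qquad\text{where }M:=\sup_{p\in\Nbar}\psi_p(1)<\infty.
\end{equation}
So $\psi_p(q(K,\eps))$ is continuous in $(p,K)$ and, for $\|K\|\le R$, is bounded by a constant multiple of the integrable variable $1+\|\eps\|^{2C}$, by \eqref{eq:envelope}. By dominated convergence its expectation is continuous in $(p,K)$. By \eqref{eq:G}, so is $G_\theta$.

\paragraph{Step 4: induction on the layer.}
Let $\bp^r\to\bp$ in $\Nbar^L$. We show that $\Sigma^{(l)}(\bp^r)\dto\Sigma^{(l)}(\bp)$ for every $l$. This is trivial for $l=1$. If it holds for some $l\le L$, then $(p^r_l,\Sigma^{(l)}(\bp^r))\dto(p_l,\Sigma^{(l)}(\bp))$, since the first coordinate is deterministic. The function $G_\theta$ of layer $l$ is continuous and bounded by $1$, so for every $\theta\in\K_n$,
\[
\E\Big[e^{-\langle\theta,\Sigma^{(l+1)}(\bp^r)\rangle}\Big]
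=\E\Big[G_\theta\big(p^r_l,\Sigma^{(l)}(\bp^r)\big)\Big]
\to\E\Big[G_\theta\big(p_l,\Sigma^{(l)}(\bp)\big)\Big]
=\E\Big[e^{-\langle\theta,\Sigma^{(l+1)}(\bp)\rangle}\Big].
\]
Lemma~\ref{lem:polar} completes the induction. Finally, $Q^{(l)}(\bp)$ is the law of $(\Sigma^{(l)}(\bp)^{1/2}\eps^{(l)}_k)_{k\le m}$, where the $\eps^{(l)}_k$ are independent of $\Sigma^{(l)}(\bp)$. The continuous mapping theorem gives \eqref{eq:goal}. \qed

\begin{remark}
The obstacle identified by \citet[Remark~17]{Lee2023} is that a matrix cannot be factored out of $\phi$. In the proof above, $K^{1/2}$ stays inside $\phi$, and only continuity in $K$ matters. Heavy tails do no harm either. Domination is used only for $K$ in a bounded set, and the function that is averaged over the random covariance is bounded by $1$.
\end{remark}

\section{Infinite-Width Limit for a Single Input and Homogeneous Activations}\label{sec:single}

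We now deduce Theorem~8 of \citet{Lee2023}. Take $n=1$ with input $\bx$, and write $Z^{(l)}_k(\bx;\bp)$ for the pre-activations. Let $\varphi$ be the standard normal density, and let $\overline\rho(y)=\rho((y,\infty))$ denote the tail of a measure $\rho$.

\begin{theorem}[Single-input case]\label{th:single}
Assume (A1), and that $\phi(\gamma z)=\gamma\phi(z)$ for all $\gamma>0$ and $z\in\R$. For all $l=1,\ldots,L+1$ and $m\ge1$, as $\min(p_1,\ldots,p_L)\to\infty$,
\[
\big(Z^{(l)}_k(\bx;\bp)\big)_{k\le m}\dto\E\Big[\bigotimes_{k\le m}\cN\big(0,\Sigma^{(l)}(\bx)\big)\Big],
\]
where $\Sigma^{(1)}(\bx)=\sigma_b^2+\sigma_v^2\|\bx\|^2/\din$ and $\Sigma^{(l+1)}(\bx)=\sigma_b^2+\sigma_v^2S^{(l)}\Sigma^{(l)}(\bx)$. The variables $S^{(1)},\ldots,S^{(L)}$ are independent and do not depend on $\bx$. Their laws are $\ID(c^{(l)},\eta^{(l)})$, with
\[
c^{(l)}=a^{(l)}\int\phi(z)^2\varphi(z)\,dz,\qquad
\overline\eta^{(l)}(y)=\int_{\{\phi\ne0\}}\overline\rho^{(l)}\big(y/\phi(z)^2\big)\,\varphi(z)\,dz.
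\]
\end{theorem}

\begin{proof}
Homogeneity gives $\phi(z)=\phi(1)z_++\phi(-1)(-z)_+$, so (A2) holds and Theorem~\ref{th:multi} applies. It also gives $Y(K,z)=K\phi(z)^2$ for $K\ge0$. Hence $F^{(l)}_\infty(K)=\sigma_b^2+\sigma_v^2S^{(l)}K$, where
\[
S^{(l)}:=c^{(l)}+\sum_j\widetilde\lambda^{(l)}_j\phi(\eps^{(l)}_j)^2.
\]
These variables are independent and do not involve $\bx$. Let $\eta^{(l)}$ be the restriction to $(0,\infty)$ of the image of $\rho^{(l)}(dx)\varphi(z)dz$ under $(x,z)\mapsto x\phi(z)^2$. It has the stated tail, and by (F2),
\[
-\log\E\big[e^{-tS^{(l)}}\big]=\E\big[\psi^{(l)}_\infty\big(t\phi(\eps)^2\big)\big]=c^{(l)}t+\int_0^\infty(1-e^{-ty})\,\eta^{(l)}(dy).
\]
This is finite by \eqref{eq:linear}. So $\eta^{(l)}$ is a L\'evy measure and $S^{(l)}\sim\ID(c^{(l)},\eta^{(l)})$.
\end{proof}

\section{Examples}\label{sec:examples}

The sum $\sum_j\lambda_{p,j}$ has Laplace transform $h_p(\psi_p(t))$, so (A1) can be verified by computing the limit of $\psi_p$.

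\subsection{Constant Variance}
If $\lambda_{p,j}=c/p$, then $\psi_p(t)=p(1-e^{-ct/p})\to ct$. Thus $a=c$ and $\rho=0$, and the map $F_\infty$ is deterministic. Theorem~\ref{th:multi} reduces to the classical GP limit with simultaneously growing widths.

\subsection{Horseshoe Model}
Let $\lambda_{p,j}=\pi^2U_j^2/p^2$ with $U_j$ standard half-Cauchy, as in the introduction of \citet{Lee2023}. A change of variables and monotone convergence give
\[
\psi_p(t)=2\int_0^\infty\frac{1-e^{-tv^2}}{v^2+\pi^2/p^2}\,dv\;\to\;\int_0^\infty(1-e^{-tx})\,x^{-3/2}\,dx.
\]
Thus $a=0$ and $\rho(dx)=x^{-3/2}dx$, a measure with infinite mass and infinite first moment. Theorem~\ref{th:multi} gives the MoGP limit, at several inputs, of a deep ReLU network with these variances and equal widths $p_1=\cdots=p_L\to\infty$. This case is not covered by the theorems of \citet{Lee2023} or \citet{Apollonio2025}.

\section{Discussion and Further Directions}\label{sec:discussion}

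\paragraph{The original proof.}
The model and the form of the limit are due to \citet{Lee2023}. Their proof of the multi-input theorem (Appendices~B and~C.5) has four parts:
\begin{itemize}
\item[(i)] a continuity theorem on $\K_n$, proved by tightness and Stone--Weierstrass approximation;
\item[(ii)] a limit theorem for matrix-valued triangular arrays, with a L\'evy measure on $\K_n$;
\item[(iii)] an induction on the characteristic functions of the pre-activations, which carries nested limits through conditional expectations;
\item[(iv)] the identification of the limiting infinitely divisible matrix with the series in \eqref{eq:kernel}.
\end{itemize}
The single-input theorem needs a further convergence argument of its own. In our proof, Lemma~\ref{lem:polar} replaces (i), and the display in Step~4 replaces (iii). Since the Poisson series is treated from the start as a layer of width $\infty$, no matrix-valued L\'evy measure is introduced and there is nothing to identify in (iv). From (ii) we keep the scalar core, reproved in Steps~2 and~3: the factorisation of the Laplace transform, the convergence of $\psi_p$, and a linear bound of the type \eqref{eq:linear}. Our main observation is that, by monotonicity, these facts already give joint continuity in the width and the covariance.

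\paragraph{Order of the limits.}
\citet[Theorem~2]{Apollonio2025} proved that the iterated limit does not depend on the order, provided that $\phi$ is bounded or that $\rho^{(2)},\ldots,\rho^{(L)}$ are finite. Theorem~\ref{th:multi} needs neither condition. For iid weights, simultaneous limits were obtained through exchangeability by \citet{Matthews2018} in the Gaussian case and by \citet{Favaro2020} in the stable case. \citet{Hanin2023} obtained them from a law of large numbers for the conditional covariance, a route that relies on the limiting kernel being deterministic.

\paragraph{Markov chains of covariance matrices.}
The representation in Step~1 is well known for finite networks with Gaussian weights; see \citet{Li2022}, \citet{Hanin2023} and \citet[Proposition~4.1]{Bassetti2026}. The last of these uses it to streamline the proof of the GP limit for convolutional networks. The principle behind Step~4, that Markov chains converge when their transition kernels converge continuously, is classical \citep{Karr1975}. Lemma~\ref{lem:mono} is a form of the theorem of P\'olya on monotone functions, and Lemma~\ref{lem:polar} is a variant of the Cram\'er--Wold device.

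\paragraph{Networks with bottlenecks.}
Statement~\eqref{eq:goal} also covers limits in which some widths stay finite. The limit is then $Q^{(l)}(\bp)$ at a point $\bp$ with both finite and infinite coordinates. For iid Gaussian weights, such networks were studied by \citet{Agrawal2020} and \citet{Aitchison2020}.

\paragraph{Rates and functional convergence.}
Like the theorems of \citet{Lee2023}, our results concern finitely many inputs and give no rate. Convergence in a space of continuous functions would require a tightness estimate in the input. A rate would require a quantitative version of (A1), and \eqref{eq:G} suggests stating it as a bound on $\psi_p-\psi_\infty$.

\begin{thebibliography}{14}

\bibitem[Agrawal et~al.(2020)]{Agrawal2020}
D.~Agrawal, T.~Papamarkou, and J.~Hinkle.
\newblock Wide neural networks with bottlenecks are deep Gaussian processes.
\newblock \emph{Journal of Machine Learning Research}, 21, 2020. arXiv:2001.00921.

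\bibitem[Aitchison(2020)]{Aitchison2020}
L.~Aitchison.
\newblock Why bigger is not always better: on finite and infinite neural networks.
\newblock In \emph{International Conference on Machine Learning}, pages 156--164, 2020.

\bibitem[Apollonio et~al.(2025)]{Apollonio2025}
N.~Apollonio, G.~Franzina, and G.~L. Torrisi.
\newblock Posterior Bayesian neural networks with dependent weights.
\newblock arXiv:2507.22095, 2025.

\bibitem[Bassetti et~al.(2026)]{Bassetti2026}
F.~Bassetti, V.~De~Palma, and L.~Ladelli.
\newblock Large deviation principles for convolutional Bayesian neural networks.
\newblock arXiv:2603.06023, 2026.

\bibitem[Favaro et~al.(2020)]{Favaro2020}
S.~Favaro, S.~Fortini, and S.~Peluchetti.
\newblock Stable behaviour of infinitely wide deep neural networks.
\newblock In \emph{International Conference on Artificial Intelligence and Statistics}, pages 1137--1146, 2020.

\bibitem[Hanin(2023)]{Hanin2023}
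B.~Hanin.
\newblock Random neural networks in the infinite width limit as Gaussian processes.
\newblock \emph{Annals of Applied Probability}, 33, 2023. arXiv:2107.01562.

\bibitem[Kallenberg(2002)]{Kallenberg2002}
O.~Kallenberg.
\newblock \emph{Foundations of Modern Probability}.
\newblock Springer, second edition, 2002.

\bibitem[Karr(1975)]{Karr1975}
A.~F. Karr.
\newblock Weak convergence of a sequence of Markov chains.
\newblock \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 33:41--48, 1975.

\bibitem[Last and Penrose(2017)]{Last2017}
G.~Last and M.~Penrose.
\newblock \emph{Lectures on the Poisson Process}.
\newblock Cambridge University Press, 2017.

\bibitem[Lee et~al.(2023)]{Lee2023}
H.~Lee, F.~Ayed, P.~Jung, J.~Lee, H.~Yang, and F.~Caron.
\newblock Deep neural networks with dependent weights: Gaussian process mixture limit, heavy tails, sparsity and compressibility.
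\newblock \emph{Journal of Machine Learning Research}, 24(289):1--78, 2023. arXiv:2205.08187.

\bibitem[Lee et~al.(2018)]{Lee2018}
J.~Lee, Y.~Bahri, R.~Novak, S.~S. Schoenholz, J.~Pennington, and J.~Sohl-Dickstein.
\newblock Deep neural networks as Gaussian processes.
\newblock In \emph{International Conference on Learning Representations}, 2018.

\bibitem[Li et~al.(2022)]{Li2022}
M.~B. Li, M.~Nica, and D.~M. Roy.
\newblock The neural covariance SDE: shaped infinite depth-and-width networks at initialization.
\newblock arXiv:2206.02768, 2022.

\bibitem[Matthews et~al.(2018)]{Matthews2018}
A.~G. de~G. Matthews, J.~Hron, M.~Rowland, R.~E. Turner, and Z.~Ghahramani.
\newblock Gaussian process behaviour in wide deep neural networks.
\newblock In \emph{International Conference on Learning Representations}, 2018. Extended version: arXiv:1804.11271.

\bibitem[Neal(1996)]{Neal1996}
R.~M. Neal.
\newblock Priors for infinite networks.
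\newblock In \emph{Bayesian Learning for Neural Networks}, pages 29--53. Springer, 1996.

\end{thebibliography}

\end{document}
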